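\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\BD}{BD}
\DeclareMathOperator{\BDep}{BDep}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\begin{frontmatter}

\title{Score Equivalence for All Staged Trees, and the Dirichlet Priors that Achieve It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Different staged trees can represent the same set of distributions, and a scoring function is score-equivalent if it never distinguishes between such trees. Hughes, Strong and Shenvi proved that their BDepu score has this property for square-free staged trees, in which no stage recurs along a path. Their proof moves between equivalent trees by swaps and resizes, and we show that this is no longer possible when stages recur. By a different argument, we prove that the BDepu is score-equivalent for all finite staged trees. The same holds for arbitrary positive path weights, and two trees have the same score on every dataset only if they are equivalent. We then determine exactly which Dirichlet priors on a given staged tree extend to a score-equivalent metric on its equivalence class. This settles the conjecture of the same authors on mass conservation. For a single tree, mass needs to be conserved only along certain explicit sets of edge labels, whereas full mass conservation is necessary for edge weights that serve every staging of an event tree.
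\end{abstract}

\end{frontmatter}

\section{Introduction}

A staged tree is a probabilistic graphical model that describes a process as a sequence of events. Its nodes are grouped into stages, and nodes in one stage share their transition probabilities. Staged trees include all discrete Bayesian networks, and they can also express context-specific independence and asymmetric sample spaces \citep{smith08,collazo18}. A stage may occur several times along one path. This happens whenever a trial is repeated under the same conditions, as in a time-homogeneous Markov chain observed for finitely many steps. Trees without such repetition are called \emph{square-free}.

Two staged trees are \emph{statistically equivalent} if their sets of distributions coincide. \citet{gorgen18} described equivalence of square-free trees by means of two graphical operators, the swap and the resize. \citet{duarte21} later gave an algebraic criterion based on the maximum likelihood estimator. Equivalent trees may order events differently and so suggest different causal explanations. A score that prefers one of them reports a conclusion for which the data provide no evidence, and this is the reason for requiring \emph{score equivalence}.

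Whether a Bayesian score meets this requirement depends on the prior. For Bayesian networks, it is met by the BDe and BDeu metrics \citep{heckerman95,chickering95}. For staged trees, \citet{hughes22} introduced the BDepu, a Bayesian Dirichlet (BD) metric which gives all root-to-leaf paths the same prior weight. Their Theorem 3.6 states that it is score-equivalent for square-free trees, and to our knowledge this is the most general such result so far. They also conjectured that, in general, an informative prior can be score-equivalent only if it conserves mass.

We improve their theorem in two directions. First, Theorem \ref{thm:main} removes the square-free assumption, allows arbitrary positive path weights and adds the converse. Its proof shows that the improper Dirichlet prior with all hyperparameters zero is determined, up to a constant, by the model alone. Second, Theorem \ref{thm:portable} gives a necessary and sufficient condition for arbitrary Dirichlet hyperparameters on one tree to be matched on every equivalent tree. This answers the conjecture. Chain event graphs are compact drawings of staged trees, with the same models and scores, so both theorems apply to them too.

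Section \ref{sec:trees} fixes notation. Section \ref{sec:score} explains why the earlier arguments stop at square-free trees and then proves the two theorems. Section \ref{sec:data} finds all the score-equivalent Dirichlet priors for a model of the Titanic data, and Section \ref{sec:discussion} discusses the consequences.

\section{Staged Trees}\label{sec:trees}

Fix a finite set $\Lambda$ of at least two \emph{atoms}. An \emph{event tree} on $\Lambda$ is a finite rooted tree together with a bijection between its root-to-leaf paths and $\Lambda$. Its non-leaf nodes are called \emph{situations}. We assume that each situation has at least two outgoing edges. This loses nothing, since a situation with one outgoing edge contributes a factor $1$ to all probabilities and scores and can be suppressed.

\begin{definition}[Staged tree]
A staged tree $\cS$ on $\Lambda$ is an event tree whose edges are labelled, together with a partition $\cU$ of the set $E$ of labels used. The edges leaving any situation are labelled bijectively by one block $B\in\cU$. We call the blocks \emph{stages}, and say that the situation lies in stage $B$. The tree is \emph{square-free} if no root-to-leaf path meets two situations in the same stage.
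\end{definition}

The \emph{incidence vector} $\mu_e\in\mathbb{N}^\Lambda$ of a label $e$ records the number of times $\mu_e(\lambda)$ that $e$ occurs on the path $\lambda$. Here $0\in\mathbb{N}$. Throughout, a set of labels used as a subscript denotes a sum, so that $\mu_W=\sum_{e\in W}\mu_e$. The parameter space is
\[
\Theta=\{\theta\in(0,1)^E:\theta_B=1\text{ for all }B\in\cU\},
\]
and the atoms have probabilities
\begin{equation}\label{eq:param}
p_\lambda(\theta)=\prod_{e\in E}\theta_e^{\mu_e(\lambda)}.
\end{equation}
The \emph{model} of $\cS$ is $\cM(\cS)=p(\Theta)$. Two staged trees $\cS$ and $\cS'$ on $\Lambda$ are \emph{statistically equivalent} if $\cM(\cS)=\cM(\cS')$. Primed symbols always refer to $\cS'$.

We need three elementary facts. The formula in (c) is that of the maximum likelihood estimator; see \citet[Proposition 11]{duarte21}.

\begin{lemma}\label{lem:basic}
Let $\cS$ be a staged tree.
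\begin{enumerate}[label=(\alph*),noitemsep]
\item If $W\subseteq E$ contains no stage, then from every node there is a directed path to a leaf that uses no label in $W$.
\item The vectors $\mu_e$, $e\in E$, are nonzero and pairwise distinct.
\item If $p=p(\theta)$ and $e\in B\in\cU$, then $\theta_e=\ip{\mu_e}{p}/\ip{\mu_B}{p}$. Consequently $\theta\mapsto p(\theta)$ is injective, and $\cM(\cS)$ is closed in the open probability simplex.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every situation has an outgoing edge whose label is not in $W$.

(b) Each label is used, so $\mu_e\ne0$. Given $e\neq f$, take an edge nearest to the root among those labelled $e$ or $f$, and suppose that its label is $e$. By (a), the path from the root through this edge can be completed without using $f$. The resulting atom has $\mu_e(\lambda)>0=\mu_f(\lambda)$.

(c) The number $\ip{\mu_e}{p}$ is the sum of the probabilities of traversing the edges labelled $e$. It is therefore $\theta_e$ times the sum of the probabilities of reaching the situations in $B$. Summing over $e\in B$ shows that the latter sum is $\ip{\mu_B}{p}$. The formula defines a continuous map $\hat\theta$ from the open simplex to $\Theta$, and $\cM(\cS)$ is the set of fixed points of $p\circ\hat\theta$.
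\end{proof}

By (c), we may regard each $\theta_e$ as a function on $\cM(\cS)$.

We also recall the two operators of \citet{gorgen18}, in the form used by \citet{hughes22}. A \emph{twin} is a subtree of depth two in which the children of the root all lie in one stage, and a \emph{swap} exchanges its two levels. A \emph{resize} contracts each member of a family of identically labelled subtrees to a single situation, with one outgoing edge for each path of the subtree, or reverses such a contraction. Each stage involved must occur once in each member of the family and nowhere else.

\section{Score Equivalence for Staged Trees}\label{sec:score}

\subsection{BD-Metric}

Let $\alpha\in(0,\infty)^E$, and give the stages independent Dirichlet priors with hyperparameters $(\alpha_e)_{e\in B}$. We write $\Pi_{\cS,\alpha}$ for the resulting law of $p(\theta)$ on the probability simplex. A complete random sample is summarised by its vector of atom counts $n\in\mathbb{N}^\Lambda$, which we call a \emph{dataset}. Its marginal likelihood is the BD-metric \citep{freeman11}
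\begin{equation}\label{eq:bd}
\begin{split}
\BD(\cS,n;\alpha)&=\int\prod_{\lambda}p_\lambda^{n_\lambda}\,d\Pi_{\cS,\alpha}\\
&=\prod_{B\in\cU}\left[\frac{\Gamma(\alpha_B)}{\Gamma(\alpha_B+\ip{\mu_B}{n})}
\prod_{e\in B}\frac{\Gamma(\alpha_e+\ip{\mu_e}{n})}{\Gamma(\alpha_e)}\right].
\end{split}
\end{equation}
Some of these factors may cancel. The next definition records those that remain.

\begin{definition}[Signature]
For a nonempty set $F\subseteq E$, define
\[
\sigma(F)=\sum_{e\in F}[\mu_e]-[\mu_F],\qquad
\sigma(F,\alpha)=\sum_{e\in F}[\mu_e,\alpha_e]-[\mu_F,\alpha_F].
\]
These are formal sums, in the free abelian groups on the symbols $[v]$ and $[v,c]$ with $v\in\mathbb{N}^\Lambda$ and $c>0$. The \emph{signature} of $\cS$ is $\sigma(\cS)=\sum_{B\in\cU}\sigma(B)$, and its \emph{weighted signature} is $\sigma(\cS,\alpha)=\sum_{B\in\cU}\sigma(B,\alpha)$.
\end{definition}

\subsection{BDepu for Square-Free Trees}

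Given \emph{path weights} $w\in(0,\infty)^\Lambda$, put
\[
\alpha^w_e=\ip{\mu_e}{w},\qquad \BDep(\cS,n;w)=\BD(\cS,n;\alpha^w).
\]
Priors built from weights on paths appear in \citet{freeman11}. The BDepu of \citet{hughes22} is the case of constant $w$, and their discussion suggests the version with general $w$. They show that the BDepu is unchanged by one swap or one resize. They then apply Theorem 1 of \citet{gorgen18}, which states that any two equivalent square-free trees are joined by finitely many of these operations. This last step fails for general trees.

\begin{example}[Equivalent trees not joined by swaps and resizes]\label{ex:counter}
Take three stages $A=\{a,\bar a\}$, $B=\{b,\bar b\}$ and $C=\{c,\bar c\}$. Define two trees on seven atoms by listing the labels along each path, starting from the root:
\[
\begin{array}{c|ccccccc}
\lambda&1&2&3&4&5&6&7\\ \hline
\cS & aba & ab\bar a c & ab\bar a\bar c & a\bar b & \bar a ab & \bar a a\bar b & \bar a\bar a\\
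\cS' & aba & \bar a abc & \bar a ab\bar c & a\bar b & ab\bar a & \bar a a\bar b & \bar a\bar a
\end{array}
\]
Each atom has the same monomial in both trees, so they are equivalent. In both, the stages $A$, $B$ and $C$ have three, two and one situations respectively. The trees are not isomorphic, since the situation in $C$ has its parent in $A$ in the first tree and in $B$ in the second.

No situation of $\cS$ has two children in the same stage, so there is no twin. A contraction would require two stages with equally many situations, and a situation with two outgoing edges cannot be expanded. Hence $\cS$ admits no swap and no resize.
\end{example}

The criterion of \citet[Corollary 16]{duarte21} does cover all trees. It forms the Horn matrix with rows $\mu_e$ and $-\mu_B$, replaces each family of collinear rows by its sum, and compares the results together with one constant for each atom. In a square-free tree the vectors $\mu_e$ and $\mu_B$ have entries $0$ and $1$, so they are collinear only when equal. The reduced matrix then carries the same information as $\sigma(\cS)$, which gives another proof of the square-free theorem. In general, however, two rows $-v$ and a single row $-2v$ have the same sum, while they give factors of the forms $\Gamma(x)^{-2}$ and $\Gamma(2x)^{-1}$ in \eqref{eq:bd}. A further argument is therefore needed to match the scores.

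\subsection{BDepu for All Staged Trees}

Choose a reference label in each stage. For each of the other $d=|E|-|\cU|$ labels $e$, let $x_e$ be $\theta_e$ divided by the parameter of the reference label of its stage. The functions $\log x_e$ identify $\Theta$, and hence $\cM(\cS)$, with $\mathbb{R}^d$. The \emph{Haldane measure} $\nu_\cS$ on $\cM(\cS)$ is Lebesgue measure in these coordinates. A change of reference labels acts on the coordinates by an integer matrix with an integer inverse, so it does not alter $\nu_\cS$.

Write $\theta^\alpha=\prod_e\theta_e^{\alpha_e}$, and similarly $p^w=\prod_\lambda p_\lambda^{w_\lambda}$. The Jacobian of the non-reference parameters with respect to the $\log x_e$ is $\prod_{e\in E}\theta_e$. The Dirichlet density therefore becomes
\begin{equation}\label{eq:density}
d\Pi_{\cS,\alpha}=\frac{\theta^\alpha\,d\nu_\cS}{Z_\cS(\alpha)},\qquad
Z_\cS(\alpha)=\int\theta^\alpha\,d\nu_\cS=\frac{\prod_{e\in E}\Gamma(\alpha_e)}{\prod_{B\in\cU}\Gamma(\alpha_B)}.
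\end{equation}
For $\alpha=\alpha^w$ we have $\theta^\alpha=p^w$, which does not involve the tree. It remains to prove the same for $\nu_\cS$. We do so by identifying a differential form from its poles, an idea borrowed from the theory of canonical forms of positive geometries \citep{arkani17}. A link between such forms and marginal likelihoods was drawn by \citet{sturmfels21}.

\begin{lemma}\label{lem:haldane}
If $\cS$ and $\cS'$ are statistically equivalent, then $\nu_{\cS'}$ is a positive constant multiple of $\nu_\cS$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:basic}(c), the change of parameters $\Theta\to\Theta'$ is a diffeomorphism given by rational functions. In particular $d=d'$.

Let $X=\prod_{B\in\cU}\mathbb{P}^{|B|-1}(\mathbb{C})$, with homogeneous coordinates $(z_e)_{e\in B}$ on the factor indexed by $B$. Setting $\theta_e=z_e/z_B$ for $e\in B$ embeds $\Theta$ as a Zariski dense subset of $X$. The only prime divisor along which $\theta_e$ vanishes is $D_e=\{z_e=0\}$. The parameters $\theta'_f$, $f\in E'$, extend to nonzero rational functions on $X$. By density, they sum to $1$ over each stage of $\cS'$ and satisfy
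\begin{equation}\label{eq:monomials}
\prod_{e\in E}\theta_e^{\mu_e(\lambda)}=\prod_{f\in E'}(\theta'_f)^{\mu'_f(\lambda)}
\qquad(\lambda\in\Lambda).
\end{equation}
Let $y_f$ be the ratios defined for $\cS'$ as the $x_e$ were for $\cS$. Consider the rational $d$-forms
\[
\xi=\bigwedge_e\frac{dx_e}{x_e},\qquad \eta=\bigwedge_f\frac{dy_f}{y_f}
\]
on $X$, where $e$ and $f$ run over the non-reference labels. Up to sign, neither form depends on the reference labels. For each choice of reference labels in $\cS$, the $x_e$ are coordinates on a chart $\mathbb{C}^d$, and these charts cover $X$. Thus $\xi$ has a simple pole along each $D_e$, no other poles and no zeros.

We claim that $\eta$ has at most simple poles, and that they lie along the $D_e$. Let $D$ be a prime divisor of $X$. Let $\ord$ denote the order of vanishing along $D$, and let $t$ be a rational function with $\ord t=1$. Below, \emph{regular} means regular at the generic point of $D$.

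Every nonzero rational function can be written as $t^mu$ with $\ord u=0$, and its logarithmic differential is $m\,dt/t+du/u$. Since $dt\wedge dt=0$, every wedge product of logarithmic differentials has the form
\begin{equation}\label{eq:log}
\frac{dt}{t}\wedge\beta+\gamma,\qquad\text{with $\beta$ and $\gamma$ regular.}
\end{equation}
So $\eta$ has at most a simple pole along $D$. There are three cases.

\emph{Case 1: $\ord\theta'_f=0$ for all $f$.} Every $dy_f/y_f$ is regular, and so is $\eta$.

\emph{Case 2: $\ord\theta'_f<0$ for some $f$.} Let $B$ be the stage of $\cS'$ containing this label. Choose its reference label $r$ so that $\ord\theta'_r$ is as small as possible. Then $\ord y_f\ge0$ for all $f\in B\setminus\{r\}$, and
\[
1+\sum_{f\in B\setminus\{r\}}y_f=\frac1{\theta'_r}
\]
vanishes along $D$. Let $U=\{f\in B\setminus\{r\}:\ord y_f=0\}$ and $g=1+\sum_{f\in U}y_f$. The omitted terms vanish along $D$, so $g=th$ with $h$ regular. In particular $U$ is nonempty.

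As $dg=\sum_{f\in U}dy_f$, we may replace one factor of $\bigwedge_{f\in U}dy_f$ by $dg$ without changing the product. Also, $1/y_f$ is regular for $f\in U$. Hence $\eta$ is the wedge product of a regular form with $dg\wedge\rho$, where $\rho$ is the wedge product of all the factors $dy_f/y_f$ of $\eta$ with $f\notin U$. Writing $\rho$ as in \eqref{eq:log} gives
\[
dg\wedge\rho=(h\,dt+t\,dh)\wedge\frac{dt}{t}\wedge\beta+dg\wedge\gamma
=dh\wedge dt\wedge\beta+dg\wedge\gamma .
\]
This is regular, and so is $\eta$.

\emph{Case 3: $\ord\theta'_f\geq0$ for all $f$, with strict inequality for some $f$.} Take an atom $\lambda$ whose path in $\cS'$ uses this label. The right side of \eqref{eq:monomials} vanishes along $D$, so some $\theta_e$ on the left side does too. Hence $D=D_e$.

This proves the claim. Writing $\eta=R\,\xi$, we find that the rational function $R$ has no poles on the smooth, connected, projective variety $X$. It is therefore constant. On $\Theta$, the function $R$ is the Jacobian determinant of the diffeomorphism $(\log x_e)\mapsto(\log y_f)$. Thus $R\ne0$ and $\nu_{\cS'}=|R|\,\nu_\cS$.
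\end{proof}

We can now compare any two BD-metrics. It turns out that they agree only when their Gamma factors match after cancellation.

\begin{lemma}\label{lem:compare}
Let $\cS$ and $\cS'$ be staged trees on $\Lambda$ with positive hyperparameters $\alpha$ and $\alpha'$. The following are equivalent:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\BD(\cS,n;\alpha)=\BD(\cS',n;\alpha')$ for every dataset $n$;
\item $\Pi_{\cS,\alpha}=\Pi_{\cS',\alpha'}$;
\item $\sigma(\cS,\alpha)=\sigma(\cS',\alpha')$.
\end{enumerate}
They imply that $\cS$ and $\cS'$ are statistically equivalent. Given $\cS$, $\alpha$ and $\cS'$, they hold for at most one $\alpha'$.
\end{lemma}

\begin{proof}
The assignment $[v,c]\mapsto\Gamma(c+\ip{v}{n})/\Gamma(c)$ extends to a homomorphism into the multiplicative group of positive reals. It sends $\sigma(\cS,\alpha)$ to \eqref{eq:bd}, so (iii) implies (i). A probability measure on the closed simplex is determined by its moments, so (i) implies (ii).

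Assume (ii). The support of $\Pi_{\cS,\alpha}$ is the closure of $\cM(\cS)$, which meets the open simplex in $\cM(\cS)$ by Lemma \ref{lem:basic}(c). Hence the two models coincide. The measure also determines the law of $\theta'$, and so it determines $\alpha'$.

By \eqref{eq:density}, Lemma \ref{lem:haldane} and continuity, $\theta^\alpha=\kappa\,(\theta')^{\alpha'}$ on the model for some $\kappa>0$. Multiply both sides by $p^w$, where $w\in(0,\infty)^\Lambda$, raise them to a power $z>0$, and integrate against $\nu_\cS=C\nu_{\cS'}$. This gives
\begin{equation}\label{eq:Z}
Z_\cS\bigl((z\alpha_e+z\ip{\mu_e}{w})_e\bigr)
=C\kappa^z\,Z_{\cS'}\bigl((z\alpha'_f+z\ip{\mu'_f}{w})_f\bigr).
\end{equation}
Suppose that (iii) fails. Write $\sigma(\cS,\alpha)-\sigma(\cS',\alpha')=\sum_{i=1}^k m_i[v_i,c_i]$, where $k\geq1$, the pairs $(v_i,c_i)$ are distinct and the integers $m_i$ are nonzero. By avoiding finitely many hyperplanes, choose $w$ so that the positive numbers $b_i=c_i+\ip{v_i}{w}$ are distinct. Let $b_1$ be the largest. Equation \eqref{eq:Z} reads
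\[
\prod_{i=1}^k\Gamma(b_iz)^{m_i}=C\kappa^z\qquad(z>0),
\]
and so it holds as an identity of meromorphic functions of $z$. At $z=-1/b_1$, the first factor has a zero or a pole. The other factors are finite and nonzero there, since their arguments lie in $(-1,0)$. The right side is finite and nonzero everywhere, which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\cS$ and $\cS'$ be any staged trees on $\Lambda$, square-free or not, and fix any path weights $w\in(0,\infty)^\Lambda$. The following are equivalent:
\begin{enumerate}[label=(\roman*),noitemsep]
\item $\cS$ and $\cS'$ are statistically equivalent;
\item $\BDep(\cS,n;w)=\BDep(\cS',n;w)$ for every dataset $n$;
\item the priors that $w$ defines on $\cS$ and on $\cS'$ give $p$ the same law;
\item $\sigma(\cS)=\sigma(\cS')$.
\end{enumerate}
In particular, the BDepu is score-equivalent for all staged trees.
\end{theorem}

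\begin{proof}
By \eqref{eq:density}, the two laws in (iii) are the normalisations of $p^w\,d\nu_\cS$ and $p^w\,d\nu_{\cS'}$. So (i) implies (iii) by Lemma \ref{lem:haldane}. For either tree, the weighted signature is the image of the signature under the injective homomorphism $[v]\mapsto[v,\ip{v}{w}]$. Lemma \ref{lem:compare} therefore shows that (ii), (iii) and (iv) are equivalent and imply (i).
\end{proof}

Small datasets already separate trees that are not equivalent. If the two trees have depths $h$ and $h'$, then their scores differ on some dataset of at most $h+h'+1$ units. We prove this in \ref{app:finite}.

\subsection{Informative Priors and Mass Conservation}

An expert may specify a prior one stage at a time, and the result need not come from path weights. We now ask when such a prior is compatible with score equivalence.

\begin{definition}[Portable prior]
Hyperparameters $\alpha$ on $\cS$ are \emph{portable} if every tree $\cS'$ that is statistically equivalent to $\cS$ has positive hyperparameters $\alpha'$ such that $\BD(\cS',n;\alpha')=\BD(\cS,n;\alpha)$ for all datasets $n$.
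\end{definition}

By Lemma \ref{lem:compare}, a portable prior extends in exactly one way to a score-equivalent BD-metric on the class of $\cS$. Our criterion for portability refers only to the tree $\cS$ itself.

\begin{definition}[Frontier]
Let $B_0,\dots,B_m$ be distinct stages of $\cS$, where $m\ge0$, and put $F_0=B_0$. Suppose that for $t=1,\dots,m$ we have
\begin{equation}\label{eq:frontier}
F_t=(F_{t-1}\setminus W_t)\cup B_t,\qquad\text{where } W_t\subsetneq F_{t-1}\text{ and }\mu_{W_t}=\mu_{B_t}.
\end{equation}
Then $F_m$ is a \emph{frontier} with \emph{base} $B_0$, \emph{built from} $B_0,\dots,B_m$. We say that $\alpha$ \emph{conserves mass along frontiers} if $\alpha_{F}=\alpha_{B_0}$ whenever $F$ is a frontier with base $B_0$.
\end{definition}

In words, we may trade a proper part of a frontier for an unused stage if every path meets the two equally often. Since $B_t$ is disjoint from $F_{t-1}$, we always have $\mu_{F_m}=\mu_{B_0}$. Every frontier contains a stage, and so has at least two labels.

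We use two operations on trees. The first is an expansion by a resize, and the second is a contraction preceded by a reordering of the paths.

\begin{lemma}\label{lem:ops}
Let $A$ be a stage of $\cS$. Each of the following changes is realised by a staged tree equivalent to $\cS$, in which the other stages and the incidence vectors of all retained labels are unchanged.
\begin{enumerate}[label=(\alph*)]
\item \emph{Split.} If $W\subsetneq A$ and $|W|\ge2$, replace $A$ by the two stages $W$ and $(A\setminus W)\cup\{g\}$, where $g$ is a new label with $\mu_g=\mu_W$.
\item \emph{Merge.} If $g\in A$ and $\mu_g=\mu_B$ for a stage $B$, delete the label $g$ and replace $A$ and $B$ by the single stage $(A\setminus\{g\})\cup B$.
\end{enumerate}
The weighted signature is unchanged if the retained labels keep their hyperparameters, provided that $\alpha_g=\alpha_W$ in (a) and $\alpha_g=\alpha_B$ in (b).
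\end{lemma}

\begin{proof}
For (a), give each situation in $A$ a new child, joined to it by an edge labelled $g$, and let the edges with labels in $W$ leave from this child instead. In (b) we have $B\neq A$, because $\mu_A\ne\mu_g$, and the tree is constructed in \ref{app:merge}.

Under the stated conditions, the old and new weighted signatures differ, up to sign, by $[\mu_g,\alpha_g]-[\mu_W,\alpha_W]$ in (a) and by $[\mu_g,\alpha_g]-[\mu_B,\alpha_B]$ in (b). Both differences are zero. Hyperparameters meeting the conditions exist, so the trees are equivalent by Lemma \ref{lem:compare}.
\end{proof}

In particular, any hyperparameters on a merged tree have a \emph{lift} to the original tree with the same weighted signature, obtained by setting $\alpha_g=\alpha_B$.

\begin{lemma}\label{lem:necessary}
A portable prior conserves mass along frontiers.
\end{lemma}

\begin{proof}
Let $\alpha$ be portable on $\cS$, and take a sequence as in \eqref{eq:frontier}. By induction on $t$, we construct a tree $\cS_t$ with hyperparameters such that:
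\begin{itemize}[noitemsep]
\item its weighted signature is $\sigma(\cS,\alpha)$;
\item its stages include $F_t$ and all stages of $\cS$ other than $B_0,\dots,B_t$, and the labels of these stages have the same incidence vectors and hyperparameters as in $\cS$.
\end{itemize}
Start with $\cS_0=\cS$, and suppose that $\cS_{t-1}$ has been constructed. The set $W_t$ is nonempty, as $\mu_{B_t}\ne0$. If it has one element, call this element $g$. Otherwise split the stage $F_{t-1}$ along $W_t$, and give the new label $g$ the hyperparameter $\alpha_{W_t}$. In either case we have a tree $\cT$ with hyperparameters $\beta$ such that
\[
\sigma(\cT,\beta)=\sigma(\cS,\alpha),\qquad \mu_g=\mu_{B_t},\qquad \beta_g=\alpha_{W_t}.
\]
Merge $g$ with $B_t$ to obtain $\cS_t$. This tree has $F_t$ as a stage and is equivalent to $\cS$. By portability and Lemma \ref{lem:compare}, it has hyperparameters $\beta^*$ with $\sigma(\cS_t,\beta^*)=\sigma(\cS,\alpha)$.

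The lift of $\beta^*$ to $\cT$ has this weighted signature too, so it equals $\beta$ by the uniqueness in Lemma \ref{lem:compare}. Thus $\beta^*$ is the restriction of $\beta$, which completes the induction step. Moreover $\beta_g=\beta_{B_t}$, that is, $\alpha_{W_t}=\alpha_{B_t}$. Hence $\alpha_{F_t}=\alpha_{F_{t-1}}$ for every $t$.
\end{proof}

For the converse, we shall transform the stages of $\cS$ into those of an equivalent tree by joining frontiers two at a time.

\begin{lemma}\label{lem:join}
Suppose that $\alpha$ conserves mass along frontiers. Let $F$ and $G$ be frontiers built from disjoint sets of stages, and let $W\subsetneq F$ satisfy $\mu_W=\mu_G$. Then $H=(F\setminus W)\cup G$ is a frontier built from the union of these sets of stages, and
\[
\sigma(F,\alpha)+\sigma(G,\alpha)=\sigma(H,\alpha)+\sigma(W,\alpha).
\]
The same identity holds for the unweighted signatures.
\end{lemma}

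\begin{proof}
Let $G_0,\dots,G_k=G$ be the sequence defining $G$. As $\mu_W=\mu_G=\mu_{G_0}$, the sets $(F\setminus W)\cup G_0,\dots,(F\setminus W)\cup G_k$ continue the sequence defining $F$ in accordance with \eqref{eq:frontier}. So $H$ is a frontier with the same base as $F$. It follows that $(\mu_H,\alpha_H)=(\mu_F,\alpha_F)$, and hence that $(\mu_W,\alpha_W)=(\mu_G,\alpha_G)$. This matches the negative terms on the two sides. The positive terms match because the disjoint unions $F\cup G$ and $H\cup W$ are equal.
\end{proof}

\begin{lemma}\label{lem:sufficient}
A prior that conserves mass along frontiers is portable.
\end{lemma}

\begin{proof}
Let $\alpha$ be such a prior on $\cS$, and let $\cS'$ be equivalent to $\cS$. Each merge reduces the number of stages, and hyperparameters can be lifted back through it. We may therefore assume that $\cS'$ admits no merge, so that no term cancels in $\sigma(\cS')$.

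By Theorem \ref{thm:main}, $\sigma(\cS')=\sigma(\cS)$. Hence each label of $\cS'$ has the same incidence vector as some label of $\cS$. By Lemma \ref{lem:basic}(b), this identifies $E'$ with a subset of $E$. Let $\alpha'$ be the restriction of $\alpha$ to $E'$. By Lemma \ref{lem:compare}, it suffices to prove that $\sigma(\cS,\alpha)=\sigma(\cS',\alpha')$. This is the case $\cF=\cU$, $\cB=\cU'$ of the following claim.

\medskip
\noindent\emph{Claim.} Let $\cF$ be a family of frontiers of $\cS$ built from pairwise disjoint sets of stages, and let $\cB\subseteq\cU'$. If
\begin{equation}\label{eq:claim}
\sum_{F\in\cF}\sigma(F)=\sum_{B\in\cB}\sigma(B),
\end{equation}
then $\sum_{F\in\cF}\sigma(F,\alpha)=\sum_{B\in\cB}\sigma(B,\alpha)$.
\medskip

We use induction on $|\cF|$. Nothing cancels on the right of \eqref{eq:claim}, so if $\cF$ is empty then so is $\cB$. Now let $\cF$ be nonempty.

Suppose first that $\mu_e=\mu_G$ for some $e\in F\in\cF$ and $G\in\cF$. Since $|F|\geq2$, we have $\{e\}\subsetneq F$ and $G\neq F$. Apply Lemma \ref{lem:join} with $W=\{e\}$. Both signatures of a singleton are zero, so replacing $F$ and $G$ by $H$ changes neither sum over $\cF$. The induction hypothesis applies.

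Otherwise nothing cancels on either side of \eqref{eq:claim}. Comparing positive terms gives $\bigcup\cF=\bigcup\cB$. Comparing negative terms shows that $(\mu_F)_{F\in\cF}$ and $(\mu_B)_{B\in\cB}$ are the same multiset. Among the situations of $\cS'$ whose stage belongs to $\cB$, choose one, $s$, nearest to the root. Let $B$ be its stage, and choose $F\in\cF$ with $\mu_F=\mu_B$.

We show that $F$ contains a stage of $\cS'$. The path from the root of $\cS'$ to $s$ uses no label of $\bigcup\cB$, and hence none of $F$. If $F$ contained no stage of $\cS'$, then Lemma \ref{lem:basic}(a) would extend this path to an atom $\lambda$ with $\mu_F(\lambda)=0$. But $\lambda$ passes through $s$, so $\mu_B(\lambda)\geq1$, a contradiction. Thus $F$ contains a stage $W$ of $\cS'$, and $W\in\cB$ because $F\subseteq\bigcup\cB$.

If $W=F$, remove it from both families and apply the induction hypothesis. If $W\subsetneq F$, choose $G\in\cF$ with $\mu_G=\mu_W$. Then $G\ne F$, since $\mu_W\neq\mu_F$. Replace $F$ and $G$ in $\cF$ by the frontier $H$ of Lemma \ref{lem:join}, and remove $W$ from $\cB$. This subtracts $\sigma(W)$ from both sides of \eqref{eq:claim}, and $\sigma(W,\alpha)$ from both sides of the desired identity. The induction hypothesis applies once more, and the claim follows.
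\end{proof}

\begin{theorem}\label{thm:portable}
Let $\cS$ be any staged tree. Positive hyperparameters $\alpha$ on $\cS$ extend to a score-equivalent BD-metric on the statistical equivalence class of $\cS$ if and only if they conserve mass along frontiers. The extension is unique.
\end{theorem}

\begin{proof}
Necessity is Lemma \ref{lem:necessary}, sufficiency is Lemma \ref{lem:sufficient}, and uniqueness is part of Lemma \ref{lem:compare}.
\end{proof}

We can now answer the conjecture of \citet[Section 5]{hughes22}. Put positive weights on the edges of an event tree. For any staging of the tree, let $\alpha_e$ be the total weight of the edges labelled $e$. The weights \emph{conserve mass} if, at every situation other than the root, the incoming weight equals the total outgoing weight.

\begin{corollary}\label{cor:mass}
Edge weights give a portable prior for every staging of an event tree if and only if they conserve mass.
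\end{corollary}

\begin{proof}
Suppose that they conserve mass, and let $w_\lambda$ be the weight of the last edge of $\lambda$. By induction from the leaves, the weight of any edge is the sum of $w_\lambda$ over the paths through it. Hence $\alpha=\alpha^w$ for every staging, and Theorem \ref{thm:main} applies.

Conversely, take the staging in which each situation has its own stage. If the edge labelled $e$ enters the situation with stage $B$, then $\mu_e=\mu_B$. Trading $e$ for $B$ gives a frontier, so $\alpha_e=\alpha_B$ by Theorem \ref{thm:portable}.
\end{proof}

The conjecture is therefore true for weights that must serve all stagings, as in a model search. For one fixed staged tree, full mass conservation is not necessary, as the next section shows.

\section{Analysing a Real World Dataset}\label{sec:data}

\citet[Section 4]{hughes22} model the Titanic data by a staged tree $\cS_1$ on Role, Sex, Age and Survival, in that order. All crew members are adults, so there are 12 atoms. Among passengers, Age is independent of Sex, and among children, Survival is independent of Sex. After suppressing the situations with one outgoing edge, we obtain nine binary stages.

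\begin{center}
\begin{tabular}{lll}
\hline
Stage & Reached by & Labels\\ \hline
$R$ & everyone & crew, passenger\\
$X_C$ & crew & male crew, female crew\\
$X_P$ & passengers & male passenger, female passenger\\
$A_P$ & passengers & adult, child\\
$V_{CM}$, $V_{CF}$ & male, female crew & survival labels\\
$V_{PM}$, $V_{PF}$ & adult male, female passengers & survival labels\\
$V_K$ & children & survival labels\\ \hline
\end{tabular}
\end{center}

In \ref{app:titanic} we deduce from Theorem \ref{thm:portable} that a prior on $\cS_1$ is portable exactly when its 18 hyperparameters satisfy
\begin{equation}\label{eq:titanic}
\begin{aligned}
\alpha_{\text{crew}}&=\alpha_{X_C}, &
\alpha_{\text{male crew}}&=\alpha_{V_{CM}}, &
\alpha_{\text{female crew}}&=\alpha_{V_{CF}},\\
\alpha_{\text{passenger}}&=\alpha_{X_P}, &
\alpha_{\text{passenger}}&=\alpha_{A_P}, &
\alpha_{\text{child}}&=\alpha_{V_K}.
\end{aligned}
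\end{equation}
The portable priors thus form a family of dimension 12, within which the BDepu priors form a single ray. Any prior arising from mass-conserving edge weights also satisfies $\alpha_{\text{adult}}=\alpha_{V_{PM}}+\alpha_{V_{PF}}$, but this is not needed for portability.

For example, start from the BDepu prior with $w_\lambda=1$, for which $\alpha_{\text{adult}}=\alpha_{\text{child}}=4$. An expert who expects few adult male passengers to survive might replace the Dirichlet$(1,1)$ prior at $V_{PM}$ by Dirichlet$(10,40)$. Mass is no longer conserved, yet \eqref{eq:titanic} still holds, so every equivalent tree has a prior that reproduces the score. Suppose instead that the expert replaces the Dirichlet$(2,2)$ prior at $V_K$ by Dirichlet$(40,10)$. Then the last equation in \eqref{eq:titanic} fails. On the equivalent tree obtained by merging the label ``child'' with $V_K$, no hyperparameters reproduce the score for all datasets.

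\section{Discussion}\label{sec:discussion}

We have shown that the BDepu, and every version of it with non-uniform path weights, is score-equivalent for all finite staged trees. A search may therefore place two situations from the same path in one stage without losing this property. Equivalent trees even receive the same prior on the atom probabilities, so their posteriors and predictions agree. The signature decides equivalence, and computing it requires only counting labels along paths and cancelling equal vectors.

\citet{freeman11} justify path-based Dirichlet priors by assumptions that link the priors of different models. Theorem \ref{thm:portable} concerns a single equivalence class and makes no such assumptions, which is why it allows more priors. It tells an analyst which stage priors may be elicited freely and which must have matching total masses. If a frontier condition fails, the elicited prior is a product of Dirichlet distributions in some representations of the model but not in others.

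Our results assume finite trees, complete data and independent Dirichlet priors on the stages. We have not treated the infinite trees that underlie dynamic chain event graphs. For those, the finite formula in Lemma \ref{lem:basic}(c), which makes the change of parameters rational, would need a replacement.

\appendix

\section{Construction of the Merged Tree}\label{app:merge}

We complete the proof of Lemma \ref{lem:ops}(b), where $g\in A$, $B\neq A$ and $\mu_g=\mu_B$. Consider trees whose situations carry stages of $\cS$. Call such a tree \emph{matched} if each root-to-leaf path has as many labels $g$ as labels in $B$. The tree $\cS$ is matched. The root of a matched tree cannot lie in $B$, since some root-to-leaf path avoids $g$.

We show that any matched tree can be rearranged, preserving the multiset of labels on the path to each leaf, so that an edge is labelled $g$ exactly when it enters a situation in $B$. We use induction on the number of leaves, the case of a single node being trivial. Treat each edge leaving the root in turn.

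If the edge is not labelled $g$, then the subtree below it is matched. Rearrange this subtree by the induction hypothesis. It remains matched, so its root does not lie in $B$.

If the edge is labelled $g$, then every root-to-leaf path of the subtree $T$ below it meets $B$. We move $B$ to the top of $T$, using the form of the swap described by \citet[Section 2.1]{gorgen22}. Let $s_1,\dots,s_k$ be the situations of $T$ that lie in $B$ and have no earlier situation in $B$ on their path in $T$. Let $T_0$ be $T$ truncated at these nodes, so that they are its leaves. For $f\in B$, let $T_{i,f}$ be the subtree below the edge labelled $f$ that leaves $s_i$.

Replace $T$ by the following tree. Its root lies in $B$. The edge labelled $f$ leads to a copy of $T_0$, and $T_{i,f}$ is attached at the $i$th leaf of that copy. Each leaf keeps its multiset of labels. The subtrees below the new root are matched, since one label $g$ and one label in $B$ have been used to reach them. They have fewer leaves than the whole tree, so we rearrange them by the induction hypothesis. Their roots do not lie in $B$, and this completes the induction.

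Rearrange $\cS$ in this way, and then contract every edge labelled $g$. Each such edge runs from a situation in $A$ to one in $B$, and each situation in $A$ or $B$ is an end of exactly one of them. The contracted nodes therefore all have the outgoing labels $(A\setminus\{g\})\cup B$. The other stages and the incidence vectors of the retained labels are unchanged.

\section{Separation by Small Datasets}\label{app:finite}

Let $\cS$ and $\cS'$ have depths $h$ and $h'$, and put $k=h+h'$. Suppose that $\BD(\cS,n;\alpha)=\BD(\cS',n;\alpha')$ whenever $|n|=\sum_\lambda n_\lambda\le k+1$. We show that the scores agree for all $n$, so that the trees are equivalent by Lemma \ref{lem:compare}.

Write $(x)_m=x(x+1)\cdots(x+m-1)$. By \eqref{eq:bd}, adding one unit at the atom $\lambda$ multiplies $\BD(\cS,n;\alpha)$ by $P_\lambda(n)/Q_\lambda(n)$, where
\[
P_\lambda(n)=\prod_{e\in E}\bigl(\alpha_e+\ip{\mu_e}{n}\bigr)_{\mu_e(\lambda)},\qquad
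Q_\lambda(n)=\prod_{B\in\cU}\bigl(\alpha_B+\ip{\mu_B}{n}\bigr)_{\mu_B(\lambda)}.
\]
These polynomials have degree at most $h$. Hence $P_\lambda Q'_\lambda-P'_\lambda Q_\lambda$ has degree at most $k$, and it vanishes at every $n\in\mathbb{N}^\Lambda$ with $|n|\le k$.

Such a polynomial is zero. Indeed, expand it in the basis $\prod_{\omega\in\Lambda}\binom{n_\omega}{i_\omega}$, $|i|\le k$. If $i$ were a coordinatewise minimal index with a nonzero coefficient, then the value at $n=i$ would be that coefficient. The two scores therefore change by the same factor whenever a unit is added. Both equal $1$ at $n=0$, so they agree everywhere.

\section{Calculations for the Titanic Tree}\label{app:titanic}

Each equation in \eqref{eq:titanic} has the form $\alpha_e=\alpha_B$ with $\mu_e=\mu_B$. It comes from a frontier with $m=1$, and so is necessary.

For sufficiency, we first show that $V_{PM}$ takes no part in any frontier with $m\ge1$. It cannot be $B_t$ with $t\geq1$, since no label of another stage is used only by adult male passengers. It cannot be $B_0$, since each of its labels is used by a single atom, whereas every stage is reached by at least two. The same holds for $V_{PF}$.

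The other seven stages contain 14 labels. The eight labels in $V_{CM}$, $V_{CF}$, $X_P$ and $V_K$ have linearly independent incidence vectors. To see this, evaluate a vanishing linear combination at the crew atoms, then at the adult passenger atoms, and then at the child atoms. So there is a real vector $w$ with $\alpha_e=\ip{\mu_e}{w}$ for these eight labels.

Equations \eqref{eq:titanic} express the remaining six hyperparameters linearly in terms of these eight, and the incidence vectors satisfy the same equations. Hence $\alpha_e=\ip{\mu_e}{w}$ for all 14 labels. Any frontier $F$ built from the seven stages, with base $B_0$, therefore has $\alpha_F=\ip{\mu_F}{w}=\ip{\mu_{B_0}}{w}=\alpha_{B_0}$.

\end{document}
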